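\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EB}{\mathbb{E}_{\mathcal{B}}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Regret}{\textsc{Regret}}
\newcommand{\Err}{\mathcal{E}}
\allowdisplaybreaks

\title{Nearly Horizon-Free Learning for MDPs with Exogenous Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an MDP with exogenous inputs (Exo-MDP), the dynamics are known and a policy is learned from $N$ historical input traces. For horizon $T$ and policy class $\Pi$, the Hindsight Learning theorem of Sinclair et al.\ bounds the regret by $O(T\sqrt{\log|\Pi|/N})$ plus a bias term. We show that when the inputs are independent across time, or across blocks of time, the factor $T$ can be replaced by $B\sqrt{\log(eT/B)}$, with no bias term, once $N$ exceeds $\log|\Pi|$ by a polylogarithmic factor. Here $B\le T$ bounds the advantage of the hindsight planner and its sensitivity to one block of inputs. The rate is minimax optimal, including the logarithm. For constant $B$, as in the multi-secretary problem, the number of traces falls from quadratic in $T$ to polylogarithmic. Our algorithm recombines the traces and uses the planner to monitor the deployed policy. We also determine the minimax rate for learners that must output a member of $\Pi$, which need $\Omega(T)$ traces.
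\end{abstract}

\section{Introduction}

Cloud schedulers, airlines and warehouses make long sequences of allocation decisions against demand that they do not control. They usually have few complete demand histories to learn from, since a trace with many thousands of decisions can take months to record. A useful guarantee must therefore apply when the number of traces $N$ is far smaller than the horizon $T$.

Sinclair et al.~\cite{sinclair} model these problems as Exo-MDPs. Their Hindsight Learning (HL) algorithm trains a policy on values computed by a \emph{hindsight planner}, which optimizes with knowledge of the whole trace. Their main result \cite[Theorem~3]{sinclair} states that, under realizability and no-regret assumptions, with probability $1-\delta$,
\begin{equation}\label{eq:source}
\Regret(\pi)\le 2T\sqrt{\frac{2\log(2|\Pi|/\delta)}{N}}+(\text{empirical hindsight bias})+o(1).
\end{equation}
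In several resource allocation problems the planner is almost exact and the bias is $O(1)$. The first term of \eqref{eq:source} does not benefit from this, and reaches the same size only at $N\approx T^2\log|\Pi|$. Empirical risk minimization (ERM) avoids the bias, but its bound has the same factor $T$ \cite[Theorem~7]{sinclair}.

We show that an accurate planner also makes the statistical term small. Suppose the trace consists of independent \emph{stages}. Let $B$ bound the planner's expected advantage from any state, as well as the effect of one stage on its expected value. Let $G\le B$ be its advantage from the initial state, and put $\Lambda=\log(eT/B)$. When $\pi^\star\in\Pi$, as is assumed throughout \cite{sinclair}, we obtain the following bounds, with constants and $\delta$ suppressed.

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Output & Regret\\
\midrule
\cite[Theorem 3]{sinclair} & member of $\Pi$ & $T\sqrt{\log|\Pi|/N}+\text{bias}+o(1)$\\
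Theorem~\ref{thm:proper} & member of $\Pi$ & $\sqrt{GB\Lambda\log|\Pi|/N}+T\log|\Pi|/N$\\
Theorem~\ref{thm:main} & monitored policy & $\sqrt{GB\Lambda\log|\Pi|/N}+B\Lambda\log|\Pi|/N$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:main} is our main result. It requires $N\ge\log|\Pi|\cdot\mathrm{polylog}(TN)$, and for fixed $B$ the horizon enters only through logarithms. Every Exo-MDP satisfies our assumptions with one stage and $B=T$, so Theorem~\ref{thm:proper} is never worse than \eqref{eq:source}, up to a constant. We prove that both bounds are minimax optimal in $(B,T,|\Pi|,N)$ for their respective outputs. We extend them to finite Markov inputs, and show that a term linear in $T$ is unavoidable under arbitrary correlation.

The main difficulty is that only the planner and one reference policy are well behaved. The other policies in $\Pi$ are arbitrary, and one input can change their return by order $T$. We split each policy's shortfall against the planner into two parts. The first is a positive martingale with small relative increments, and the second is a nonnegative remainder whose mean is exactly the policy's regret. We then prove a hypercontractive inequality showing that recombined traces estimate the martingale with small \emph{relative} error, however many stages there are.

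\section{Related Work}

\noindent\textbf{Exo-MDPs.} Work since \cite{sinclair} has mainly addressed the size of the state and input spaces. Wan et al.~\cite{wan} prove that, with observed i.i.d.\ inputs of effective dimension $d$, the minimax regret per episode over $N$ episodes is $\widetilde\Theta(T\sqrt{d/N})$. Liang et al.~\cite{liang} and Maran et al.~\cite{maran} treat Markov inputs, and Pla et al.~\cite{pla} give minimax bounds for discounted problems with i.i.d.\ contexts. These bounds are polynomial in the horizon or effective horizon. They do not exploit the accuracy of the planner.

\smallskip\noindent\textbf{Hindsight benchmarks.} Arlotto and Gurvich~\cite{arlotto} and Vera and Banerjee~\cite{vera} show that online policies can stay within a constant of the planner. Besbes et al.~\cite{besbes} obtain regret guarantees by averaging hindsight values over simulated futures at every step. Results of this kind bound the gap in our parameter $B$. We ask how many traces are needed, in a general Exo-MDP, to approach the \emph{optimal online} policy once that gap is small. Tracking cumulative loss against the planner, as our monitor does, goes back to the analyses in \cite{mercier,vera}.

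\smallskip\noindent\textbf{Recombining samples.} Optimizing over the product of empirical marginals is an established method \cite{guo}. The estimator is a multi-sample $U$-statistic \cite{hoeffding}, whose variance reduction is studied in \cite{kuntz}. Jin et al.~\cite{jin} use it to learn single-item prophet policies with a sample size independent of the number of buyers, in a setting where the total reward is at most one. Xie et al.~\cite{xie} prove horizon-free bounds for inventory policies with costs divided by $T$, which are of order $T/\sqrt N$ in our units. In our results the total reward is of order $T$ and is not normalized.

\smallskip\noindent\textbf{Techniques.} Lemma~\ref{lem:hyper} adapts the Minkowski induction used for forward and reverse hypercontractivity \cite{bonami,borell,mos}. Restricting a functional inequality to functions with bounded ratios is in the spirit of \cite{bobkov}. Multiplicative decompositions of processes are classical \cite{ito}. Theorem~\ref{thm:linear} uses a missing-mass argument like those in imitation learning \cite{rajaraman}.

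\section{Problem Setting and Definitions}

\subsection{MDPs with Exogenous Inputs}

We use the model of \cite{sinclair}. A trace $(\xi_1,\dots,\xi_T)$ has an unknown law that actions cannot affect. At time $t$ the agent sees $s_t=(x_t,\xi_{<t})$ and chooses $a_t$ from a finite set. It then earns $r(s_t,a_t,\xi_t)\in[0,1]$ and moves to $x_{t+1}=f(s_t,a_t,\xi_t)$. The functions $f,r$ and the initial state $s_1$ are known. The learner has $N$ independent traces and a finite class $\Pi$ of deterministic policies.\footnote{A randomized policy becomes deterministic once an independent seed, ignored by $f$ and $r$, is attached to each input. We take measurability for granted. ``Every state'' means every state reachable with inputs in the support of the law. Expectations taken from a state are conditional on the history it contains.}

Let $\pi^\star$ be a non-anticipatory policy that is optimal at every state. For any non-anticipatory policy $\pi$, inside or outside $\Pi$, define $\Regret(\pi)=V_1^\star(s_1)-V_1^\pi(s_1)$.

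\subsection{Stages and Spliced Traces}

Partition $\{1,\dots,T\}$ into $m$ known intervals, called stages, and let $\zeta_j$ collect the inputs of stage $j$. From now on, states and value functions are indexed by the start of a stage.

\begin{assumption}\label{ass:indep}
The stages $\zeta_1,\dots,\zeta_m$ are independent.
\end{assumption}

The stages need not have the same law, and dependence within a stage is unrestricted. Thus $m=T$ gives independent inputs, and $m=1$ allows any input process.

Given a batch $\mathcal B$ of $n$ traces, a \emph{splice} takes each stage from any one of them. The \emph{spliced average} of a function $F$ of stages $j,\dots,m$ is
\[
\Eh F=\frac1{n^{m-j+1}}\sum_{i_j,\dots,i_m\in[n]}F(\zeta_j^{i_j},\dots,\zeta_m^{i_m}).
\]
We write $\E$ for expectation over a fresh trace, $\E_j$ for its conditional version given the stages before $j$, and $\EB$ for expectation over the batch.

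\subsection{Hindsight Planner}

For a state $s$ at the start of stage $j$, let $H_j(s)$ be the largest remaining reward attainable with knowledge of $\zeta_j,\dots,\zeta_m$. Let $H_j^\pi(s)$ be the reward from following $\pi$ through stage $j$ and planning in hindsight afterwards. Both are functions of the future inputs. Put $V_j^\dagger(s)=\E H_j(s)$, so that $V_j^\dagger\ge V_j^\star$. All values at $j=m+1$ are zero.

\begin{assumption}\label{ass:scale}
There are $B\in[1,T]$ and $\pi^\circ\in\Pi$ such that, for every stage $j$ and state $s$:
\begin{enumerate}
\item[(i)] $V_j^\dagger(s)-V_j^{\pi^\circ}(s)\le B$;
\item[(ii)] $|\E_{i+1}F-\E_iF|\le B$ for all $i\ge j$, whenever $F=H_j(s)$ or $F=H_j^\pi(s)$ with $\pi\in\Pi$.
\end{enumerate}
\end{assumption}

The assumption always holds with $B=T$. The learner does not know $\pi^\circ$. We set
\[
G=V_1^\dagger(s_1)-V_1^\star(s_1),\qquad
\beta=\sup_{j,s}\big(V_j^\star(s)-V_j^{\pi^\circ}(s)\big),\qquad
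\Lambda=\log\frac{eT}{B}.
\]
Then $G,\beta\le B$ and $B\Lambda\le T$. If $\pi^\star\in\Pi$, we take $\pi^\circ=\pi^\star$ and get $\beta=0$.

Under Assumption~\ref{ass:indep}, condition (ii) holds whenever changing one stage changes $F$ by at most $B$. With $m=T$, this is true with $B=1$ in bin packing, where changing one item changes the optimal number of bins by at most one. It is also true with $B=1$ in the multi-secretary problem with abilities in $[0,1]$. For i.i.d.\ abilities with finite support, \cite[Theorem~1]{arlotto} bounds the gap between the offline and online optima, for all horizons and budgets, by a constant depending only on the smallest probability mass. A candidate already in view adds at most one to that gap. So Assumption~\ref{ass:scale} holds there with $B=O(1)$ for every class containing $\pi^\star$.

\section{Splicing Traces: An Example}

A loss can have a small mean and still be hard to estimate from whole traces. Let $\xi_1,\dots,\xi_\ell$ be independent uniform signs, and consider the loss $X=\prod_{t\le \ell}(1+\lambda\xi_t)$, with $\lambda=T^{-1/3}$ and $\ell=\lfloor\lambda^{-2}\log(T)/6\rfloor$. Its mean is one.

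\smallskip\noindent\textbf{Whole traces.} The ordinary sample mean has variance $((1+\lambda^2)^\ell-1)/N$, which is of order $T^{1/6}/N$.

\smallskip\noindent\textbf{Spliced traces.} The spliced average is a product of $\ell$ independent sample means. Its variance is $(1+\lambda^2/N)^\ell-1$, which is of order $\log(T)/N$ once $N\ge\log T$.

\smallskip
Splicing reveals rare combinations of common inputs. It cannot reveal an input that is missing from the data, and such an input may send the learned policy into a long run of mistakes. That run can be detected during deployment, because the historical traces still describe the stages to come.

\section{Learning with a Hindsight Monitor}

Algorithm~\ref{alg:select} is the product-empirical maximizer, started from an arbitrary state.

\begin{algorithm}[ht]
\caption{Spliced selection}\label{alg:select}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a stage $j_0$, a state $s$, and a batch of $n$ traces.
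\STATE Let $R^\pi$ be the total reward of $\pi$ from $(j_0,s)$, as a function of $\zeta_{j_0},\dots,\zeta_m$.
\STATE Return $\hat\pi\in\Pi$ with $\Eh R^{\hat\pi}\ge\max_{\pi\in\Pi}\Eh R^\pi-1/n$.
\end{algorithmic}
\end{algorithm}

Suppose $\pi$ has run from $(j_0,s)$ to $(j,s_j)$ and collected reward $R_j$. Its loss against the planner, including the decisions it is about to make in stage $j$, is
\begin{equation}\label{eq:D}
D_j=H_{j_0}(s)-R_j-H_j^\pi(s_j)\in[0,T].
\end{equation}
Algorithm~\ref{alg:monitor} estimates $\E_jD_j$ and selects a new policy whenever the estimate is large.

\begin{algorithm}[ht]
\caption{Monitored splicing}\label{alg:monitor}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$ traces and $B$. Set $J=\lceil\log(eTN)\rceil$.
\STATE Form disjoint batches $\mathcal B_k,\mathcal B_k'$ for $k\le J$, each of size $n_k=\lfloor N/(4\min\{2^k,J\})\rfloor$.
\FOR{phase $k=1,\dots,J$, while the episode has not ended}
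\STATE Let $(j_0,s)$ be the current stage and state. Obtain $\pi$ from Algorithm~\ref{alg:select} on $\mathcal B_k$.
\FOR{$j=j_0,\dots,m$}
\STATE Holding the observed stages fixed, compute $\hat d_j$ within $1$ of the spliced average of $D_j$ on $\mathcal B_k'$.
\STATE If $\hat d_j>300B$, raise an alarm and end the phase. Otherwise follow $\pi$ through stage $j$.
\ENDFOR
\ENDFOR
\STATE If any stages remain, finish with an arbitrary policy.
\end{algorithmic}
\end{algorithm}

The batches fit because $\sum_{k\le J}(2^{-k}+1/J)\le2$. The tolerances allow spliced averages to be computed by sampling. By Hoeffding's inequality, $O(T^2n^2\log(2|\Pi|/\delta'))$ random splices suffice for a selection with probability $1-\delta'$. An estimate $\hat d_j$ needs $O(T^2\log(2/\delta'))$ splices, with two planner calls each.

Our guarantees are statistical. Both algorithms optimize over $\Pi$, for instance by enumeration, whereas HL needs a no-regret learner for an imitation loss. Algorithm~\ref{alg:monitor} also computes during deployment, which HL avoids.

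\section{Theoretical Guarantees}

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. For $\delta\in(0,1)$, put $\iota=\log(4|\Pi|/\delta)$. Proofs are in Appendices~\ref{app:conc}--\ref{app:lower}. We begin with what can be achieved offline.

\begin{theorem}\label{thm:proper}
Under Assumptions~\ref{ass:indep} and~\ref{ass:scale}, run Algorithm~\ref{alg:select} from $(1,s_1)$ on all $N\ge1$ traces. With probability at least $1-\delta$,
\[
\Regret(\hat\pi)\le 8\beta+C\left(\sqrt{\frac{GB\Lambda\iota}{N}}+\frac{T\iota}{N}\right).
\]
\end{theorem}

For arbitrarily correlated inputs and $\pi^\star\in\Pi$, take $m=1$ and $B=T$. The bound becomes $C(\sqrt{GT\iota/N}+T\iota/N)$, which is the classical small-loss bound for ERM applied to the loss $H_1(s_1)-R^\pi$. The new content is that splicing replaces $T$ by $B\Lambda$ in the first term. Monitoring makes the same replacement in the second.

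\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C_1$ such that the following holds under Assumptions~\ref{ass:indep} and~\ref{ass:scale}. Suppose $N\ge C_1J^2(\iota+J)$, where $J=\lceil\log(eTN)\rceil$. With probability at least $1-\delta$ over the traces, the policy $\hat\pi_{\rm mon}$ defined by Algorithm~\ref{alg:monitor} satisfies
\[
\Regret(\hat\pi_{\rm mon})\le C\left(\beta+\sqrt{\frac{GB\Lambda\iota}{N}}+\frac{B\Lambda\iota}{N}\right)
\]
and uses at most $4/3$ phases in expectation. In particular, if $\pi^\star\in\Pi$, then
\[
\Regret(\hat\pi_{\rm mon})\le CB\sqrt{\frac{\log(eT/B)\,\log(4|\Pi|/\delta)}{N}}.
\]
\end{theorem}

Both results extend to Markov inputs, by splicing traces where they pass through the same input value.

\begin{corollary}\label{cor:markov}
Let $m=T$ and let Assumption~\ref{ass:scale} hold. Suppose the inputs form a finite, possibly time-inhomogeneous Markov chain in which each $\Pr(\xi_t=y)$ is either zero or at least a known $\rho>0$. If $N\ge 8\rho^{-1}\log(2T/(\rho\delta))$, then after a preprocessing of the traces, Theorems~\ref{thm:proper} and~\ref{thm:main} hold with $N$ replaced by $\lfloor\rho N/2\rfloor$ and with probability at least $1-2\delta$.
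\end{corollary}

Next we show that the remaining logarithm of the horizon is necessary.

\begin{theorem}\label{thm:lower}
Let $T\ge729$, $B\in[1,T]$, $M\ge8$ and $N\ge1$. There are $f,r$, a class $\Pi$ of $M$ policies, and $M$ input laws, each satisfying Assumptions~\ref{ass:indep} and~\ref{ass:scale} with $m=T$ and $\beta=0$, such that every learner has expected regret at least
\[
cB\min\Big\{1,\sqrt{\Lambda\log (M)/N}\Big\}
\]
under one of these laws.
\end{theorem}

Finally, a term linear in $T$ returns if we either confine the output to $\Pi$ or drop independence.

\begin{theorem}\label{thm:linear}
Let $T\ge3$ and $1\le d\le2N$. In each case below there is a family of instances with $|\Pi|=2^d$, satisfying Assumption~\ref{ass:scale} with $m=T$, $B=1$ and $G=\beta=0$, on which the worst-case expected regret is at least $Td/(32N)$:
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:indep} holds, and the learner outputs a possibly random member of $\Pi$;
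\item[(b)] the inputs may be dependent, and the learner is unrestricted.
\end{enumerate}
\end{theorem}

These results determine two minimax rates. Consider all instances with independent inputs, parameter $B$, $\pi^\star\in\Pi$ and $|\Pi|\le M$. Let $T\ge729$, $M\ge8$ and $N\ge CJ^2(\log M+J)$. Neither algorithm depends on $\delta$, so we may integrate their bounds over $\delta\ge1/(TN)$ and bound the regret by $T$ on the remaining event. The minimax expected regret is therefore
\[
\Theta\left(B\sqrt{\frac{\Lambda\log M}{N}}\right)
\quad\text{for unrestricted learners,}
\]
\[
\Theta\left(B\sqrt{\frac{\Lambda\log M}{N}}+\frac{T\log M}{N}\right)
\quad\text{for learners with output in }\Pi.
\]
HL outputs a member of $\Pi$, so no sharper analysis of HL could give Theorem~\ref{thm:main}.

\section{Conclusion}

When the inputs can be spliced, the number of traces needed to learn an Exo-MDP is governed by the accuracy and sensitivity of the hindsight planner, and the horizon enters only through logarithms. Several questions remain. We have not shown that the dependence on $G$, or the sample-size threshold in Theorem~\ref{thm:main}, is optimal. It would be useful to adapt to an unknown $B$, to handle mixing inputs on large state spaces, and to identify policy classes for which spliced selection is computationally efficient.

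\appendix

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$T,\ m,\ N$ & Horizon, number of stages, number of traces\\
$\E_j,\ \Eh,\ \EB$ & Expectation given stages before $j$; spliced average; expectation over a batch\\
$H_j,\ H_j^\pi$ & Hindsight value; the same with stage $j$ played by $\pi$\\
$B,\ G,\ \beta$ & Bound in Assumption~\ref{ass:scale}; initial planner advantage; suboptimality of $\pi^\circ$\\
$\Lambda,\ \iota$ & $\log(eT/B)$ and $\log(4|\Pi|/\delta)$\\
$b,\ C_0$ & $100B$ and $12000$\\
$\|X\|_p$ & $(\E X^p)^{1/p}$, for $X>0$ and any real $p\ne0$\\
\bottomrule
\end{tabular}
\end{center}

\section{Concentration of Spliced Averages}\label{app:conc}

Assumption~\ref{ass:indep} is in force throughout this appendix. We start with a single stage.

\begin{lemma}\label{lem:one}
Let $h>0$ be a random variable with $\sup h\le3\inf h$, and let $\bar h$ be the mean of $n$ independent copies. If $0<\theta\le1/4$ and $1\le q\le\theta n/3000$, then
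\[
\|\bar h\|_q\le\|h\|_{1+\theta}\qquad\text{and}\qquad\|\bar h\|_{-q}\ge\|h\|_{1-\theta}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\E h=1$. Then $h\in[1/3,3]$ and $\sigma^2:=\operatorname{Var}h\le2$. Taylor's theorem at $1$ gives
\[
\E h^{1+\theta}\ge1+\tfrac16(1+\theta)\theta\sigma^2,\qquad
\E h^{1-\theta}\le1-\tfrac1{18}(1-\theta)\theta\sigma^2.
\]
Hence $\log\|h\|_{1+\theta}\ge\theta\sigma^2/12$ and $\log\|h\|_{1-\theta}\le-\theta\sigma^2/18$.

Put $y=\bar h-1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E e^{\alpha y}\le e^{\alpha^2\sigma^2/n}$ for $|\alpha|\le n/2$. From $\bar h^q\le e^{qy}$ we get $\log\|\bar h\|_q\le q\sigma^2/n$, which proves the first claim.

For the second claim, set $\alpha=9q$. For $y\ge-2/3$,
\[
q(q+1)(1+y)^{-q-2}\le2q^2e^{3(q+2)|y|}\le2\alpha^2\cosh(\alpha y).
\]
Integrating twice from $0$ gives $(1+y)^{-q}-1+qy\le2\cosh(\alpha y)-2$. Since $\E y=0$ and $2z-1\le z^2$,
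\[
\E\bar h^{-q}\le2e^{\alpha^2\sigma^2/n}-1\le e^{162q^2\sigma^2/n}.
\]
Thus $\log\|\bar h\|_{-q}\ge-162q\sigma^2/n\ge-\theta\sigma^2/18$.
\end{proof}

Consider a positive martingale $(W_j)_{j=j_0}^{m+1}$, where $W_j$ is a function of $\zeta_{j_0},\dots,\zeta_{j-1}$, and write $W=W_{m+1}$. Call it \emph{regular} if $W_{j_0}=1$ and, for all $j$,
\[
\tfrac34\le W_{j+1}/W_j\le\tfrac54\qquad\text{and}\qquad W\le e^{\Lambda}W_j.
\]

\begin{lemma}\label{lem:hyper}
Let $(W_j)$ be regular and put $\omega=\E(1-W)^+\le1$. For a batch of size $n$, let $q\ge1$ satisfy $\gamma:=C_0q\Lambda/n\le1$. Then
\[
\EB(\Eh W)^{q}\le e^{q\gamma\omega}\qquad\text{and}\qquad\EB(\Eh W)^{-q}\le e^{q\gamma\omega}.
\]
\end{lemma}

\begin{proof}
Let $\theta=3000q/n=\gamma/(4\Lambda)$. Fix a sign, put $p=1\pm\theta$, and define $U_j=(\E_jW^p)^{1/p}$. Jensen's inequality and $W\le e^\Lambda W_j$ give
\[
1\le U_j/W_j\le e^{\theta\Lambda}\quad(p=1+\theta),\qquad
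e^{-2\theta\Lambda}\le U_j/W_j\le1\quad(p=1-\theta).
\]
With the earlier stages fixed, $U_{j+1}$ therefore varies with $\zeta_j$ by a factor of at most $\frac53e^{1/2}<3$.

Let $S_j=\Eh U_j$, and condition on the batch's data for the stages before $j$. Let $\Eh_{<j}$ denote the spliced average over those stages, and put $h(z)=\Eh_{<j}U_{j+1}(\cdot,z)$. Averaging preserves the ratio bound, so $\sup h\le3\inf h$. Also, $S_{j+1}$ is the mean of $n$ independent copies of $h(\zeta_j)$.

For $p>1$, Minkowski's inequality gives $\|h(\zeta_j)\|_p\le\Eh_{<j}U_j=S_j$. For $p<1$, the reverse Minkowski inequality gives $\|h(\zeta_j)\|_p\ge S_j$. In either case, Lemma~\ref{lem:one} bounds the conditional expectation of $S_{j+1}^{\pm q}$ by $S_j^{\pm q}$. Iterating from $S_{m+1}=\Eh W$ down to $S_{j_0}=\|W\|_p$ yields
\[
\EB(\Eh W)^{\pm q}\le\|W\|_{1\pm\theta}^{\pm q}.
\]

It remains to bound these norms. For $1\le W\le e^\Lambda$ we have $W\log W\le(\Lambda+1)(W-1)\le2\Lambda(W-1)$ and $\theta\log W\le1/4$. It follows that
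\[
W^{1+\theta}-W\le\gamma(W-1)^+,\qquad W-W^{1-\theta}\le\tfrac\gamma2(W-1)^+,
\]
and both inequalities are trivial for $W<1$. Since $\E W=1$, we have $\E(W-1)^+=\omega$. Hence $\|W\|_{1+\theta}\le1+\gamma\omega\le e^{\gamma\omega}$ and $\|W\|_{1-\theta}\ge(1-\gamma\omega/2)^{4/3}\ge e^{-\gamma\omega}$.
\end{proof}

For functions with no regularity we use the averaging argument of Hoeffding~\cite{hoeffding}.

\begin{lemma}\label{lem:hoeff}
If $0\le F\le\Gamma$, then $\EB\exp\big(\frac n\Gamma(\frac12\E F-\Eh F)\big)\le1$.
\end{lemma}

\begin{proof}
Permute the $n$ samples of each stage separately. Any fixed choice of permutations produces $n$ independent traces, and $\Eh F$ is the average of their ordinary sample means over all choices. By Jensen's inequality and $e^{-z}\le1-z/2$ on $[0,1]$,
\[
\EB e^{-n\Eh F/\Gamma}\le(\E e^{-F/\Gamma})^n\le e^{-n\E F/(2\Gamma)}.\qedhere
\]
\end{proof}

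\section{Proofs of Main Results}\label{app:main}

\subsection{Decomposing the Loss of a Policy}

Fix a starting point $(j_0,s)$. Write $H=H_{j_0}(s)$ and $g=V^\dagger_{j_0}(s)-V^\star_{j_0}(s)\in[0,B]$, and recall that $b=100B$. Run $\pi\in\Pi$ from this point to the end. Let $s_j$ be its state and $R_j$ its reward before stage $j$, so that $R_{m+1}=R^\pi$. Define
\[
Z_j=\E_jH-R_j-V_j^\star(s_j),\qquad Y_j=\E_jZ_{j+1},\qquad A_j=Y_j-Z_j.
\]
Since $H\ge R_j+H_j(s_j)$ and $V^\dagger\ge V^\star$, we have $0\le Z_j\le T$. The endpoints are $Z_{j_0}=g$ and $Z_{m+1}=H-R^\pi$. The drift
\begin{equation}\label{eq:A}
A_j=V_j^\star(s_j)-\E_j\big[R_{j+1}-R_j+V_{j+1}^\star(s_{j+1})\big]\ge0
\end{equation}
is the suboptimality of $\pi$ in stage $j$.

With $D_j$ as in \eqref{eq:D},
\begin{equation}\label{eq:ZD}
Z_{j+1}=\E_{j+1}D_j+\big(V^\dagger_{j+1}-V^\star_{j+1}\big)(s_{j+1}).
\end{equation}
By Assumption~\ref{ass:scale}, the last term lies in $[0,B]$, and $|\E_{i+1}D_j-\E_iD_j|\le2B$ for $i\ge j$. Therefore
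\begin{equation}\label{eq:incr}
|Z_{j+1}-Y_j|\le3B,\qquad \E_jD_j\le Y_j\le\E_jD_j+B.
\end{equation}

We remove the drift multiplicatively. Set
\[
K_{j_0}=1,\qquad K_{j+1}=K_j\frac{Z_j+b}{Y_j+b},\qquad W_j^\pi=K_j\frac{Z_j+b}{g+b}.
\]
The sequence $K_j$ is nonincreasing, and $K_{j+1}$ is determined before stage $j$. The ratio $W^\pi_{j+1}/W^\pi_j=(Z_{j+1}+b)/(Y_j+b)$ has conditional mean one, and lies in $[0.97,1.03]$ by \eqref{eq:incr}. Also $W^\pi_{m+1}/W^\pi_j\le(T+b)/b\le e^\Lambda$. So $(W_j^\pi)$ is regular for \emph{every} $\pi\in\Pi$.

Put $\phi^\pi=1-K_{m+1}\in[0,1]$, $\varepsilon^\pi=\E\phi^\pi$ and $\Psi^\pi=(Z_{m+1}+b)\phi^\pi$. Then
\begin{equation}\label{eq:decomp}
H-R^\pi+b=(g+b)W^\pi+\Psi^\pi,\qquad b\phi^\pi\le\Psi^\pi\le T+b.
\end{equation}
Taking expectations gives $\E\Psi^\pi=V^\star_{j_0}(s)-V^\pi_{j_0}(s)$. Since $W^\pi\ge(1-\phi^\pi)b/(g+b)\ge1-\phi^\pi-g/b$, we also have
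\begin{equation}\label{eq:omega}
\omega^\pi:=\E(1-W^\pi)^+\le\varepsilon^\pi+g/b.
\end{equation}

For $\pi^\circ$ we use a second representation, with no remainder. Let $g^\circ=V^\dagger_{j_0}(s)-V^{\pi^\circ}_{j_0}(s)$, so that $g\le g^\circ\le\min\{B,g+\beta\}$. The martingale $\E_j[H-R^{\pi^\circ}]\in[0,T]$ satisfies \eqref{eq:ZD} with $V^{\pi^\circ}$ in place of $V^\star$, so its increments are at most $3B$ in absolute value. Hence $W_j^\circ=(\E_j[H-R^{\pi^\circ}]+b)/(g^\circ+b)$ is regular, and
\begin{equation}\label{eq:ref}
H-R^{\pi^\circ}+b=(g^\circ+b)W^\circ,\qquad \omega^\circ:=\E(1-W^\circ)^+\le g^\circ/b.
\end{equation}

\subsection{Spliced Selection}

\begin{lemma}\label{lem:select}
Fix a starting point, a batch size $n$, and $q\ge1$ with $\gamma=C_0q\Lambda/n\le1/8$. Take either $(F^\pi,\Gamma)=(\Psi^\pi,T+b)$ for all $\pi$, or $(F^\pi,\Gamma)=(b\phi^\pi,b)$ for all $\pi$, and put $\mu(\pi)=\E F^\pi$. There is a function $u\ge0$ of the starting point and the batch, with $\EB e^u\le4|\Pi|$, such that whenever $u\le q/2$ the output of Algorithm~\ref{alg:select} satisfies
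\[
\mu(\hat\pi)\le8\beta+24\gamma g+\frac{24bu}{q}+\frac{4(\Gamma u+1)}{n}.
\]
\end{lemma}

\begin{proof}
Define $u$ by
\[
e^u=1+(\Eh W^\circ)^qe^{-q\gamma\omega^\circ}
+\sum_{\pi\in\Pi}\Big[(\Eh W^\pi)^{-q}e^{-q\gamma\omega^\pi}+e^{\frac n\Gamma(\mu(\pi)/2-\Eh F^\pi)}\Big].
\]
Lemmas~\ref{lem:hyper} and~\ref{lem:hoeff} give $\EB e^u\le2+2|\Pi|\le4|\Pi|$. Each summand is at most $e^u$. If $u\le q/2$, the inequalities $e^z\le1+2z$ on $[0,1]$ and $e^{-z}\ge1-z$ therefore give, for all $\pi$,
\[
\Eh W^\circ\le1+2\gamma\omega^\circ+\frac{2u}q,\qquad
\Eh W^\pi\ge1-\gamma\omega^\pi-\frac uq,\qquad
\Eh F^\pi\ge\frac{\mu(\pi)}2-\frac{\Gamma u}n.
\]
The selection rule gives $\Eh[H-R^{\hat\pi}]\le\Eh[H-R^{\pi^\circ}]+1/n$. By \eqref{eq:decomp} and \eqref{eq:ref},
\[
(g+b)\Eh W^{\hat\pi}+\Eh F^{\hat\pi}\le(g^\circ+b)\Eh W^\circ+1/n.
\]
Substitute the three bounds. We have $g+b\le g^\circ+b\le2b$ and $b\omega^\circ\le g^\circ$, and \eqref{eq:omega} gives $b\omega^{\hat\pi}\le\mu(\hat\pi)+g^\circ$. Thus
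\[
\frac{\mu(\hat\pi)}2\le(g^\circ-g)+2\gamma\mu(\hat\pi)+6\gamma g^\circ+\frac{6bu}q+\frac{\Gamma u+1}n.
\]
The claim follows from $\gamma\le1/8$ and $g^\circ\le g+\beta$.
\end{proof}

We will always choose $q$ as follows. Suppose $g\le\bar g\le B$, $\iota'\ge1$ and $n\ge16C_0\Lambda\iota'$. Take
\begin{equation}\label{eq:q}
q=\min\left\{\frac{n}{8C_0\Lambda},\ \sqrt{\frac{nb\iota'}{\Lambda\bar g}}\right\},
\end{equation}
where the second entry is $\infty$ if $\bar g=0$. Then $2\iota'\le q\le n$ and $\gamma\le1/8$, and
\begin{equation}\label{eq:err}
\gamma\bar g+\frac{b\iota'}q\le C\,\Err(\bar g,n,\iota'),\qquad
\Err(\bar g,n,\iota'):=\sqrt{\frac{\bar gB\Lambda\iota'}n}+\frac{B\Lambda\iota'}n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
First suppose $N\ge16C_0\Lambda\iota$. Apply Lemma~\ref{lem:select} at $(1,s_1)$ with $F^\pi=\Psi^\pi$, so that $\mu(\pi)=\Regret(\pi)$. Choose $q$ by \eqref{eq:q} with $(\bar g,n,\iota')=(G,N,\iota)$. By Markov's inequality, $u\le\iota\le q/2$ with probability at least $1-\delta$. The result follows from \eqref{eq:err}, $\Gamma\le101T$ and $B\Lambda\le T$.

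If $N<16C_0\iota$, the result follows from $\Regret\le T$. In the remaining range, $16C_0\iota\le N<16C_0\Lambda\iota$, apply the first case with $T$ in place of $B$. This is allowed because Assumption~\ref{ass:scale} still holds and the algorithm does not use $B$. It gives the bound $8\beta+C(\sqrt{GT\iota/N}+T\iota/N)$. In this range $G\le T/\Lambda\le16C_0T\iota/N$, so the bound is at most $8\beta+CT\iota/N$.
\end{proof}

\subsection{The Monitor}

Lemma~\ref{lem:select} controls $\varepsilon^{\hat\pi}$ with no factor of $T$. The next lemma shows that this quantity bounds the regret for as long as $Y_j$ stays small.

\begin{lemma}\label{lem:local}
Fix a starting point and $\pi\in\Pi$. Let $\tau$ be the first $j\le m$ with $Y_j>8b$, or $m+1$ if there is none. Then
\[
\E\sum_{j<\tau}A_j\le18b\varepsilon^\pi
\qquad\text{and}\qquad
\Pr\Big(\max_{j\le m}Y_j>b\Big)\le\frac gb+2\varepsilon^\pi.
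\]
\end{lemma}

\begin{proof}
For $j<\tau$ we have $K_jA_j=(K_j-K_{j+1})(Y_j+b)\le9b(K_j-K_{j+1})$. Hence $\E\sum_{j<\tau}K_jA_j\le9b\varepsilon^\pi$. For the remaining part,
\[
\sum_{j<\tau}(1-K_j)A_j\le\sum_{i<\tau}(K_i-K_{i+1})\sum_{i\le j<\tau}A_j.
\]
Both $K_i-K_{i+1}$ and the event $\{i<\tau\}$ are determined before stage $i$. On that event, $Z_\tau\le Y_{\tau-1}+3B\le9b$, so optional stopping gives
\[
\E_i\sum_{i\le j<\tau}A_j=\E_iZ_\tau-Z_i\le9b.
\]
The remaining part therefore also has mean at most $9b\varepsilon^\pi$.

For the second claim, let $\sigma$ be the first $j\le m$ with $Y_j>b$, or $m+1$ if there is none. If $\sigma\le m$, then $K_\sigma(Z_\sigma+b)=K_{\sigma+1}(Y_\sigma+b)\ge2b(1-\phi^\pi)$. Otherwise $K_\sigma(Z_\sigma+b)\ge b(1-\phi^\pi)$. Optional stopping for $(W_j^\pi)$ gives
\[
g+b=\E[K_\sigma(Z_\sigma+b)]\ge b\big(1+\Pr(\sigma\le m)-2\varepsilon^\pi\big).\qedhere
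\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta_k=\delta/(4k^2)$ and $\iota_k=\log(4|\Pi|/\delta_k)$, so that $\iota_k\le\iota+2k\le3k\iota$. Since $\Lambda\le J$, the hypothesis on $N$ gives
\begin{equation}\label{eq:nk}
n_k\ge\frac N{8\min\{2^k,J\}}\ge\frac{C_1}8\Lambda(\iota+J).
\end{equation}
We take $C_1$ large enough for each use of \eqref{eq:nk} below.

Condition on the batches of the phases before $k$. They determine the probability $p_k$, over the deployment trace, that phase $k$ is reached. They also determine the conditional law $\nu_k$ of its starting point; phases with $p_k=0$ can be ignored. Let $p_{J+1}$ be the probability of $J$ alarms. Each phase starts at a stopping time, so the stages still to come have their original laws. Starting points drawn from $\nu_k$ satisfy $g\le\bar g_k$, where $\bar g_1=G$ and $\bar g_k=B$ for $k\ge2$.

\smallskip\noindent\emph{Step 1: the selected policy.}
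Apply Lemma~\ref{lem:select} to $\mathcal B_k$ with $F^\pi=b\phi^\pi$, choosing $q$ by \eqref{eq:q} with $(\bar g_k,n_k,\iota_k)$. At every starting point,
\[
b\varepsilon^{\hat\pi}\le8\beta+24\gamma\bar g_k+28bu/q+4/n_k.
\]
This also holds when $u>q/2$, because $\varepsilon^{\hat\pi}\le1$. The batch $\mathcal B_k$ is independent of $\nu_k$. So Jensen's and Markov's inequalities give $\int u\,d\nu_k\le\log\int e^u\,d\nu_k\le\iota_k$ with probability at least $1-\delta_k$. On that event, $\varepsilon_k:=\int\varepsilon^{\hat\pi}d\nu_k$ satisfies
\begin{equation}\label{eq:epsk}
b\varepsilon_k\le8\beta+C\,\Err(\bar g_k,n_k,\iota_k)\le10B,
\end{equation}
where the last inequality uses \eqref{eq:nk} and $\beta\le B$.

\smallskip\noindent\emph{Step 2: the estimates.}
Call $\hat d_j$ \emph{accurate} if $(\hat d_j+b)/(\E_jD_j+b)\in[1/2,2]$. Fix a starting point, a policy and the stages before $j$. The martingale $W_i=(\E_iD_j+b)/(\E_jD_j+b)$, $i\ge j$, is regular, because $D_j\in[0,T]$ and the increments of $\E_iD_j$ are at most $2B$. Apply Lemma~\ref{lem:hyper} to $\mathcal B_k'$ with $\gamma=1/4$. By Markov's inequality,
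\[
\Pr\big(|\log\Eh W|>1/2\big)\le2e^{-n_k/(16C_0\Lambda)}.
\]
Outside this event $\hat d_j$ is accurate, since its tolerance changes the ratio by at most $1/b\le0.01$.

Now draw a starting point from $\nu_k$ and run the selected policy to the end, ignoring alarms. Let $\kappa_k$ be the probability, given the data, that some estimate along this run is inaccurate. The run does not depend on $\mathcal B_k'$, so the mean of $\kappa_k$ over $\mathcal B_k'$ is at most $2Te^{-n_k/(16C_0\Lambda)}$. By Markov's inequality and \eqref{eq:nk}, with probability at least $1-\delta_k$,
\begin{equation}\label{eq:kappa}
\kappa_k\le\frac1{25TN}.
\end{equation}
Since $\sum_k2\delta_k\le\delta$, the bounds \eqref{eq:epsk} and \eqref{eq:kappa} hold for all $k$ with probability at least $1-\delta$. Fix such a dataset.

\smallskip\noindent\emph{Step 3: alarms.}
The alarm threshold is $3b$. By \eqref{eq:incr}, an accurate estimate that raises an alarm implies $Y_j>b$. An accurate estimate that raises none implies $Y_j\le7b+B\le8b$. Lemma~\ref{lem:local} gives
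\begin{equation}\label{eq:pk}
p_{k+1}\le p_k\Big(\frac{\bar g_k}b+2\varepsilon_k+\kappa_k\Big)\le p_k(0.01+0.2+0.04)=\frac{p_k}4.
\end{equation}
The expected number of phases is thus $\sum_{k\le J}p_k\le4/3$.

\smallskip\noindent\emph{Step 4: regret.}
By telescoping, the regret equals $\E\sum_jA_j$, where $A_j$ is given by \eqref{eq:A} for the policy actually used in stage $j$. From any stopping time onward, this sum has conditional mean at most $T$.

In phase $k$, every stage played before the first inaccurate estimate has $j<\tau$, by Step~3. By Lemma~\ref{lem:local}, these stages contribute at most $18b\varepsilon_kp_k$. The first inaccurate estimate occurs at a stopping time, so the other stages of the phase contribute at most $T\kappa_kp_k$. The stages after the $J$th alarm contribute at most $Tp_{J+1}\le T4^{-J}$. Using \eqref{eq:kappa} and the definition of $J$,
\[
\Regret(\hat\pi_{\rm mon})\le18\sum_{k=1}^Jp_kb\varepsilon_k+\frac1N.
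\]

Write $\Err_*=\Err(G,N,\iota)$ and $\eta=\sqrt{\Lambda\iota/N}\le1$. By \eqref{eq:nk}, $\iota_k/n_k\le24k2^k\iota/N$. So \eqref{eq:epsk} gives
\[
b\varepsilon_1\le8\beta+C\Err_*,\qquad b\varepsilon_k\le8\beta+Ck2^kB\eta\quad(k\ge2).
\]
Since $p_k\le4^{2-k}p_2$, the phases $k\ge2$ contribute at most $C(\beta+p_2B\eta)$ in total. Finally, the first inequality in \eqref{eq:pk} and $G\le\sqrt{GB}$ give
\[
p_2B\eta\le G\eta+2B\varepsilon_1+B/N\le C(\beta+\Err_*).
\]
As $1/N\le\Err_*$, the regret is at most $C(\beta+\Err_*)$. The last statement of the theorem follows from $\Err_*\le2B\eta$.
\end{proof}

\subsection{Markov Inputs}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Write $\xi_t=\Phi_t(\xi_{t-1})$, with $\xi_0$ constant. Here the values $\Phi_t(y)\sim\Pr(\xi_t\in\cdot\mid\xi_{t-1}=y)$ are independent over $(t,y)$, and $\Phi_t(y)$ takes a fixed default value when $\Pr(\xi_{t-1}=y)=0$. Regard the maps $\Phi_1,\dots,\Phi_T$ as the inputs. They satisfy Assumption~\ref{ass:indep}. Given $\xi_{<t}$, the maps $\Phi_{<t}$ carry no further information about the future. So all values and conditional expectations are unchanged, and so are $B$, $G$ and $\beta$.

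The dataset can be generated from independent infinite lists of transitions, one for each $(t,y)$, with each trace using the next unused entry. The first $n=\lfloor\rho N/2\rfloor$ entries of the lists form $n$ independent copies of $(\Phi_1,\dots,\Phi_T)$. The learner sees all of these entries if every pair $(t,y)$ of positive probability is visited at least $n$ times. There are at most $T/\rho$ such pairs, so by a Chernoff bound this fails with probability at most $(T/\rho)e^{-\rho N/8}\le\delta$.

Apply the theorems to these $n$ copies and take a union bound. During deployment, the algorithms depend on past maps only through the observed inputs, so they can be run in the original problem.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $B\le T/729$. For larger $B$, the instance for $T/729$ gives the claim with a smaller $c$. Put
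\[
\lambda=(B/T)^{1/3}\le\tfrac19,\qquad \ell=\big\lfloor\tfrac12\lambda^{-2}\log(1/\lambda)\big\rfloor.
\]
Then $\ell\le T/2$, $e^{\lambda^2\ell}\le\lambda^{-1/2}$ and $\lambda^2\ell\ge\Lambda/24$.

\smallskip\noindent\emph{The instance.}
For $t\le\ell$ the input is a vector $\xi_t\in\{-1,1\}^M$, and later inputs are constant. The first action $a\in[M]$ is stored in the state, and later actions have no effect. Let $\Pi$ consist of the $M$ constant policies, and define
\[
L^a=\min\Big\{\frac B2\prod_{t\le\ell}(1+\lambda\xi_t^a),\ \frac B{2\lambda}\Big\}\le\frac T2.
\]
The reward is zero in the first $\ell$ steps and $1-L^a/(T-\ell)\in[0,1]$ in each later step. The total reward is $T-\ell-L^a$.

Under the law $P_i$ all signs are independent. Those in coordinate $i$ have mean $-h$ and the others have mean zero, where
\[
h=\min\left\{\frac1{4\lambda\ell},\ \sqrt{\frac{\log M}{6N\ell}}\right\}<1.
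\]
Each $L^a$ is nondecreasing in the signs, so the constant policy $i$ is optimal at every state under $P_i$.

Changing one input changes each $L^a$, and hence $\min_aL^a$, by at most $\frac B{2\lambda}\big(1-\frac{1-\lambda}{1+\lambda}\big)\le B$. This proves Assumption~\ref{ass:scale}(ii). The planner's advantage is at most $\E L^i\le B/2$ at the first step and is zero afterwards, which proves (i).

\smallskip\noindent\emph{The cost of a wrong action.}
Let $\psi(v)$ be the mean of $L^a$ when its signs have mean $v\in[-h,0]$, and let $X=\frac B2\prod_{t<\ell}(1+\lambda\xi_t^a)$. Differentiating in the mean of each sign and using symmetry,
\[
\psi'(v)=\frac\ell2\,\E\big[L^a|_{\xi_\ell^a=1}-L^a|_{\xi_\ell^a=-1}\big]
\ge\ell\lambda\,\E\Big[X\,\mathbf 1\Big\{(1+\lambda)X\le\frac B{2\lambda}\Big\}\Big]
\ge\ell\lambda\Big(\E X-\frac{3\lambda}B\E X^2\Big).
\]
We have $\E X\ge\frac B2(1-\lambda h\ell)\ge\frac{3B}8$. Since $v\le0$, we also have $\E X^2\le\frac{B^2}4(1+\lambda^2)^\ell\le\frac{B^2}4\lambda^{-1/2}$, so $\frac{3\lambda}B\E X^2\le\frac B4$. Thus $\psi'(v)\ge B\lambda\ell/8$. Under $P_i$, every action $a\ne i$ therefore has regret
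\[
\psi(0)-\psi(-h)\ge\frac{B\lambda\ell h}8\ge cB\min\Big\{1,\sqrt{\Lambda\log(M)/N}\Big\}.
\]

\smallskip\noindent\emph{Identifying the best action.}
Let $P_0$ make all signs uniform. Bounding relative entropy by $\chi^2$ divergence for each sign gives $\mathrm{KL}(P_i^{\otimes N}\|P_0^{\otimes N})\le N\ell h^2\le\frac16\log M$. The first action is chosen before any deployment input is seen. For uniformly random $i$, Fano's inequality shows that it equals $i$ with probability at most $(\frac16\log M+\log2)/\log M\le1/2$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $k=\lfloor(T-1)/2\rfloor\ge T/4$. The instances are indexed by $v\in\{0,1\}^d$, and we set $v_0=0$. A context $z$ equals each of $1,\dots,d$ with probability $1/(2N)$, and equals $0$ otherwise. Let $y=v_z$. In case (a) the first input is $(z,y)$. In case (b) the first input is $z$, and input $k+2$ is $y$. All other inputs are constant, so the inputs in case (a) are independent.

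In each of steps $2,\dots,k+1$ the agent guesses a bit. In each of steps $k+2,\dots,2k+1$ it earns the fraction of its guesses that equal $y$. All other rewards are zero. The functions $f$ and $r$ read $y$ from the inputs and do not depend on $v$. Let $\Pi=\{\pi_w:w\in\{0,1\}^d\}$, where $\pi_w$ always guesses $w_z$, with $w_0=0$.

The policy $\pi_v$ matches the planner at every state. At the first step, $H_1=H_1^\pi=k$ for all $\pi$. After that step the trace is deterministic given its history. So Assumption~\ref{ass:scale} holds with $B=1$ and $G=\beta=0$.

Draw $v$ uniformly. The deployment context is nonzero and absent from the data with probability $\frac d{2N}(1-\frac1{2N})^N\ge\frac d{4N}$. On this event, $v_z$ is uniform given the data and $z$. In case (a), the guesses are fixed by $z$ and by a member of $\Pi$ chosen from the data. In case (b), they are made before $y$ is revealed. In both cases they are independent of $v_z$, and the expected loss is $k/2$. The expected regret is therefore at least $kd/(8N)\ge Td/(32N)$.
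\end{proof}

\end{document}
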